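# The hard threshold is the best memoryless decorrelator of a large homogeneous random network, and adaptation beats it

Claude

*Autonomous unpublished manuscript*

## Abstract

In a random network of $N$ binary neurons with $K$ inputs each, linear response theory predicts that inhibition reduces the variance of the population activity to order $N^{-1}K^{-1/2}$, which is $N^{-3/2}$ for dense wiring. We determine how much better other neurons can do on the same wiring. We consider one population of identical, asynchronously updated neurons with fixed in-degree and no self-connections or delays, and take $K\to\infty$, $K/N\to p<1$ on a fixed time window. We prove that (1) for every gain function of the present inputs, whether stochastic, non-monotone or non-additive, the variance at mean activity $m$ is asymptotically at least $\gamma(m)\,m(1-m)\sqrt{1-p}/(N\sqrt K)$, with $\gamma$ explicit and $\gamma(\frac12)=\sqrt{2-\pi/2}$, (2) on long windows the inhibitory hard threshold attains this bound at every $m$, and (3) for $p>0$, neurons that subtract fast running averages from their input reach variance $O(N^{-2}\log^6N)$ while switching as often as independent neurons. At that switching rate the exponent $2$ cannot be improved.

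## Author summary

A neuron in a random network can counteract fluctuations of the population only through the sample of cells that it sees. A better response rule might read more from that sample, or switch less often and so add less noise. We show that for identical neurons without memory the two aims conflict, and that the ordinary threshold is exactly the best compromise. Memory changes the answer. The sampling error of a neuron varies slowly, so adaptation can remove most of it. In an idealized dense network the number of active cells then stays constant up to a power of a logarithm.

## 1 Introduction

Neurons that share many inputs can nevertheless be almost uncorrelated. Renart et al. [1] showed this for strongly coupled binary networks, and Tetzlaff et al. [2] traced it to negative feedback on the population activity. Building on Ginzburg and Sompolinsky [3], Helias, Tetzlaff and Diesmann [4] separated externally driven fluctuations from those generated by the network itself. For a purely inhibitory population they obtained the mean covariance $c=\frac{w}{1-w}\frac aN$, where $a$ is the single-neuron variance and $w\propto-\sqrt K$ is the effective coupling. The population variance $a/N+c$ is then of order $N^{-1}K^{-1/2}$. Their analysis fixes a hard threshold as the neuron model. It therefore does not say whether the remaining fluctuation is due to that neuron or to the random wiring.

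Later work treats individual pairs [5], spatial structure [6] and finite in-degree [7], in each case for a given gain function of the summed input. Much stronger suppression is known in tightly balanced networks [8]. Kadmon et al. [9] derive it in mean-field theory by adjusting a structured feedback independently of the disorder. They point out that the two are tied together in the classical random network [10]. Limits that hold for all feedback rules are known for biochemical control [11], and they suggested our question. We know of no such limit for the wiring of [4].

Here we optimize over the neuron model. For one homogeneous population we find the smallest variance that any memoryless gain function can reach, including the constant, and we show that memory changes the exponent. The proofs treat the network with fixed random connections and assume no moment closure.

In **Methods** we average over the wiring and use the Majority is Stablest theorem [12] to relate the strength of the feedback to the autocorrelation of single neurons. In **Results** we prove the lower bound, show that the threshold attains it, and construct the adapting network. The **Discussion** describes the scope of the results.

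## 2 Methods

### 2.1 Networks of binary neurons

Neuron $i$ has a state $n_i\in\{0,1\}$ and a fixed list $r_i$ of presynaptic cells. The lists are independent, and $r_i$ is uniform among ordered $K$-tuples of distinct neurons other than $i$. Throughout, $K\to\infty$ and $K/N\to p\in[0,1)$.

Each neuron is updated at the times of an independent Poisson process of rate one. At an update at time $t$, neuron $i$ takes the state $1$ with probability $F_t(r_i)$, where the function $F_t$ is determined by the activity before $t$. An update that changes the state is a *flip*. The neurons are *memoryless* if
$$F_t(r)=F_{\mathbf n(t-)}(r),\qquad F_{\mathbf n}(r)=f(n_{r(1)},\dots,n_{r(K)}),$$
for some gain function $f:\{0,1\}^K\to[0,1]$. This function is arbitrary and may depend on $N$.

Let $S(t)=\sum_in_i(t)$ and $m(t)=S(t)/N$. The initial state is deterministic, with $m(0)\to m_0\in(0,1)$. A bar denotes the average over a window $[T_0,T]$. We study the variance measured in a single run,
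$$V_{T_0,T}=\frac1{T-T_0}\int_{T_0}^T\big(m(t)-\bar m\big)^2dt .$$
Probabilities refer to both wiring and updates. "With high probability" means with probability tending to one as $N\to\infty$ with the window fixed. Constants $c,C>0$ do not depend on $N$.

### 2.2 Averaging over the wiring

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the $L^2$ inner product and norm for the uniform law on all ordered $K$-tuples of distinct neurons. We use the filtration generated by the times, identities and outcomes of the updates, so the wiring is not observed.

The likelihood of a history is a product with one factor for each list. Given the history, the lists are therefore independent. Let $q_i(t)$ be the conditional density of $r_i$, so that $q_i(0)=\mathbf 1\{i\notin r\}/(1-K/N)$. Define
$$U_t=\frac1N\sum_iq_i(t),\qquad Z_t=\frac1N\sum_in_i(t)q_i(t),\qquad Q(s,t)=\frac1N\sum_in_i(s)n_i(t),$$
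$$z_t=e^{-t}m(0)+\int_0^te^{-(t-u)}F_u\,du .$$

**Lemma 1.** *For fixed $s\le T$, and with or without memory, each of the following has mean square $O(1/N)$:*
$$\sup_{t\le T}\|U_t-1\|,\qquad \sup_{t\le T}\|Z_t-z_t\|,$$
$$\sup_{s\le t\le T}\Big|Q(s,t)-e^{-(t-s)}m(s)-\int_s^te^{-(t-u)}\langle F_u,z_s\rangle\,du\Big| .$$

*Proof.* An update of neuron $i$ yields $1$ with conditional probability $P=\langle F_t,q_i\rangle$. The density then becomes $F_tq_i/P$, and otherwise it becomes $(1-F_t)q_i/(1-P)$. Hence $q_i$ is a martingale and $n_iq_i$ has drift $F_tq_i-n_iq_i$.

An update at most doubles $\|q_i\|_\infty$ in expectation. Since $q_i$ is a density,
$$\mathbb E\|q_i(t)\|^2\le\mathbb E\|q_i(t)\|_\infty\le e^t/(1-K/N).$$

Fix weights $c_i\in\{0,1\}$ known at time $s$. For $t\ge s$ put $U^c=N^{-1}\sum c_iq_i$ and $Z^c=N^{-1}\sum c_in_iq_i$. Then $U^c$ is a martingale and $dZ^c=(FU^c-Z^c)\,dt+dM^c$. Different neurons are never updated together, so $U^c$ and $M^c$ have expected quadratic variation $O(1/N)$. By Doob's inequality and variation of constants,
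$$U^c_t\approx U^c_s,\qquad Z^c_t\approx e^{-(t-s)}Z^c_s+\int_s^te^{-(t-u)}F_uU_s^c\,du,$$
with uniform errors of mean square $O(1/N)$.

Take $s=0$ and $c_i=1$. Then $U_0=1$ and $Z_0-m(0)=(Km(0)-k)/(N-K)$, where $k$ counts the active neurons in $r$. The latter has norm $O(N^{-1/2})$, which proves the first two claims. For the third take $c_i=n_i(s)$, so that $U^c_s=Z_s$ and $\langle Z^c_t,1\rangle=Q(s,t)$. ∎

As in [7], the activity splits into a drift and a martingale,
$$dS=\big(N\langle F_t,U_t\rangle-S\big)dt+dM. \tag{1}$$
The martingale has unit jumps. Its predictable variation grows at the total flip rate
$$\varphi_t=N\langle F_t,U_t\rangle+S-2N\langle F_t,Z_t\rangle\le N. \tag{2}$$

We use two scales,
$$\lambda=N^{1/2}K^{-1/8},\qquad \Lambda=N^{1/2}K^{-1/16}=o(N/\sqrt K).$$
Call a sequence of realizations with $N\to\infty$ *typical* if the following hold on every bounded time interval for large $N$.

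- **(T1)** $\|U_t-1\|\le N^{-1/2}K^{1/16}$, and the other errors in Lemma 1 tend to zero for rational $s$.
- **(T2)** Uniformly in $s<t$, the interval $[s,t]$ contains $N(t-s)+o(N)$ updates and $\int_s^t\varphi+o(N)$ flips.
- **(T3)** The martingale part of $e^{\mathrm iS/\lambda}$ is bounded by $N^{1/2}K^{1/16}/\lambda$.

By Lemma 1, Doob's inequality and a diagonal argument, there are events of probability tending to one such that every sequence chosen from them is typical. By (T2), $Q$ converges locally uniformly to a Lipschitz function along a subsequence. The last estimate of Lemma 1 then extends to all $s$. We pass to such subsequences without comment.

### 2.3 Effective coupling

For memoryless neurons, $\Phi(S)=\langle F_{\mathbf n},1\rangle$ depends only on the number $S$ of active cells. The effective coupling is $w(S)=N(\Phi(S+1)-\Phi(S))$.

**Lemma 2.** *Colour the neurons with a fixed number of colours, each used at least $\delta N$ times. Recolouring one neuron changes the law of the colour sequence of $r$ by $O(\sqrt K/N)$ in total variation. Moreover, for $m=S/N\in[\delta,1-\delta]$ and $a=m(1-m)$, uniformly in $f$,*
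$$w(S)=\sqrt{\frac K{a(1-p)}}\,\big(\langle F_{\mathbf n},\xi\rangle+o(1)\big),\qquad \xi=\frac{k-Km}{\sqrt{aK(1-p)}}. \tag{3}$$
*In particular $w=O(\sqrt K)$, and $w(S')-w(S)=o(\sqrt K)$ if $S'-S=o(N/\sqrt K)$.*

*Proof.* Let $N_\alpha$ neurons have colour $\alpha$. A sequence with colour counts $k_\alpha$ has probability $\prod_\alpha(N_\alpha)_{k_\alpha}/(N)_K$, in falling factorials. Recolouring from $\alpha$ to $\beta$ multiplies this by
$$\frac{1-k_\alpha/N_\alpha}{1-k_\beta/(N_\beta+1)} .$$
By Hoeffding's inequality [13], the denominator exceeds $(1-p)/2$ outside an event of probability $e^{-cN}$ under either law. Each $k_\alpha/N_\alpha$ has mean $K/N$ and variance $O(K/N^2)$. Outside that event the ratio therefore equals
$$1+\frac{k_\beta/N_\beta-k_\alpha/N_\alpha}{1-K/N}$$
up to an $L^1$ error $O(K/N^2)$. This proves the first claim.

For the colours "inactive" and "active" the numerator is $(k-Km)/(Na)$, which gives (3). If $S'-S=o(N/\sqrt K)$, the two laws differ by $o(1)$ in total variation and the two versions of $\xi$ differ by $o(1)$ in $L^2$. Since $\xi$ is bounded in $L^2$ under both laws, the last claim follows. ∎

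### 2.4 A concavity property of Gaussian thresholds

For $m\in(0,1)$ let $b$ be the standard normal quantile of $m$, and let $I(m)=e^{-b^2/2}/\sqrt{2\pi}$. For two standard normal variables with correlation $\rho$, the indicators of lying below $b$ have covariance
$$C_\rho(m)=I(m)^2\int_0^\rho\frac{e^{b^2u/(1+u)}}{\sqrt{1-u^2}}\,du,\qquad C_1(m)=m(1-m).$$
The constant in our bound is defined by
$$\gamma(m)^2=\int_0^1\frac{2\rho-1}{\sqrt{1-\rho^2}}\;e^{b^2\rho/(1+\rho)}\,d\rho. \tag{4}$$
Exchanging the order of integration gives
$$2\int_0^1(\rho\,C_1-C_\rho)\,d\rho=I^2\gamma^2. \tag{5}$$
At $m=0$ and $m=1$ we set $I$, $C_\rho$, $I^2\gamma^2$ and $\gamma^{-2}$ to zero.

**Lemma 3.** *The function $\gamma^{-2}$ is concave. Consequently, every random variable $X\in[0,1]$ with mean $m\in(0,1)$ satisfies*
$$\mathbb E\big[I(X)^2\gamma(X)^2\big]\ge\gamma(m)^2\big(\mathbb E\,I(X)\big)^2. \tag{6}$$

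*Proof.* Put $y=b^2$, $\sigma=\rho/(1+\rho)$ and $d\nu=(2\rho-1)(1-\rho^2)^{-1/2}d\rho$. Then $\gamma^2=h(y)=\sum h_ny^n/n!$ with $h_n=\int\sigma^nd\nu$. The substitution $\rho=\cos\alpha$ gives
$$h_0=2-\tfrac\pi2,\quad h_1=5-\tfrac{3\pi}2,\quad h_2=8-\tfrac{5\pi}2,\quad h_3=\tfrac{166}{15}-\tfrac{7\pi}2 .$$

The derivative of $1/h$ with respect to $m$ is a negative constant times $b\,h'e^{y/2}/h^2$. The derivative of this last expression with respect to $b$ has the sign of
$$hP-2yh'R,\qquad P=h'+y(2h''-h'),\qquad R=2h'-h .$$
We show that this is positive.

If a signed measure is negative for $\sigma<\sigma_0$ and positive for $\sigma>\sigma_0$, then its integral of $(\sigma/\sigma_0)^n$ increases with $n$. So once one moment is positive, all later ones are. Applied to $\nu$, this rule gives $h_n>0$. Applied to $(1-2\sigma)\nu$, with $h_2-2h_3>0.003$, it gives $2h_{n+1}<h_n$ for $n\ge2$. Since also $h_0>h_1>h_2$,
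$$0<h'\le h,\qquad R\le(2h_1-h_0)+(2h_2-h_1)y .$$

The $n$th derivative of $P$ at zero is
$$(2n+1)h_{n+1}-nh_n=-\int_0^1\rho(2\rho-1)\,d\big(\sigma^n\sqrt{1-2\sigma}\big)=\int_0^1\sigma^n(4\rho-1)\sqrt{1-2\sigma}\,d\rho .$$
It is positive for $n=0$, and hence for all $n$ by the same rule. Keeping three terms of $P$, we get
$$hP-2yh'R\ \ge\ h\,\big(0.287-0.142\,y+0.022\,y^2\big)>0,$$
because the quadratic has negative discriminant. This proves concavity.

Finally, the Cauchy–Schwarz and Jensen inequalities give $(\mathbb EI)^2\le\mathbb E[I^2\gamma^2]\,\mathbb E[\gamma^{-2}]\le\mathbb E[I^2\gamma^2]/\gamma(m)^2$. ∎

### 2.5 Strong feedback makes responses sensitive

Let $G$ be a function of independent Bernoulli($m$) variables, with coefficients $\hat G(A)$ in the orthonormal product basis. Its noise stability is
$$\mathrm{Stab}_\rho G=\sum_A\rho^{|A|}\hat G(A)^2=\mathbb E\,G(x)G(x'),$$
where the pairs $(x_j,x'_j)$ are independent and have correlation $\rho$. Call $G$ *$d$-regular* if $\sum_{A\ni j,\,|A|\le d}\hat G(A)^2\le1/d$ for every $j$.

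**Majority is Stablest** [12, Theorem 4.4]. *For $\rho\in[0,1)$ and $\delta,\varepsilon>0$ there is a $d$ such that, for $m\in[\delta,1-\delta]$, every $d$-regular $G$ with values in $[0,1]$ satisfies*
$$\mathrm{Stab}_\rho G\le(\mathbb EG)^2+C_\rho(\mathbb EG)+\varepsilon .$$

Our gain functions need not be regular, and their inputs are drawn without replacement. The next lemma handles both points. For a random variable $X\in[0,1]$ with mean $m$, put $a=m(1-m)$ and
$$\Psi(\rho)=\frac{\rho\operatorname{Var}X+\mathbb E\,C_\rho(X)}a. \tag{7}$$
On $[0,1]$ this function is convex and increases from $0$ to $1$.

Two states $\mathbf n,\mathbf n'$ divide the neurons into four *cells* $11,10,01,00$ according to $(n_i,n_i')$. Their *overlap* is the fraction of neurons in cell $11$.

**Lemma 4.** *Suppose that $S^*/N\to m\in(0,1)$, $\Phi(S^*)\to m$ and $(1-p)w(S^*)^2/K\to\kappa$. Along a subsequence there is a random variable $X\in[0,1]$ with*
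$$\mathbb EX=m,\qquad(\mathbb E\,I(X))^2\ge a\kappa,$$
*and with the following property. If $\mathbf n,\mathbf n'$ have $S^*+o(N/\sqrt K)$ active neurons, overlap tending to $m^2+a\rho$, and four cells of order $N$, then*
$$\limsup\big|\langle F_{\mathbf n},F_{\mathbf n'}\rangle-m^2\big|\le a\Psi(|\rho|).$$

*Proof. Continuity in the overlap.* The inner product depends only on the cell sizes. By Lemma 2 we may assume that both states have exactly $S^*$ active neurons. Write $H(q)$ for the inner product when cell $11$ has size $q$.

Let $j=o(N)$ and fix $L$. Choose disjoint sets of size $j$: sets $E_1,\dots,E_L$ in cell $11$, sets $E_{L+1},\dots,E_{2L}$ in cell $10$, and one set $E_0$ in cell $00$. Obtain $\mathbf n^l$ from $\mathbf n$ by switching $E_l$ off and $E_0$ on.

The vectors $F_{\mathbf n^l}$ have equal norms, at most one, and equal nonnegative pairwise inner products. Hence
$$\Big\|\frac1L\sum_{l\le L}F_{\mathbf n^l}-\frac1L\sum_{l>L}F_{\mathbf n^l}\Big\|^2\le\frac2L .$$
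The inner product of this difference with $F_{\mathbf n'}$ is $H(q-j)-H(q)$. Since $L$ is arbitrary, a change of $q$ by $o(N)$ changes $H$ by $o(1)$.

*Independent inputs.* Let $x\in\{0,1\}^N$ have independent Bernoulli($S^*/N$) entries. Obtain $\Pi x$ by switching a uniformly chosen set of surplus ones, or surplus zeros, so that exactly $S^*$ ones result. Let $G(x)$ be the average of $f((\Pi x)_1,\dots,(\Pi x)_K)$ over this choice. Then $\mathbb EG=\Phi(S^*)$.

Project a $\rho$-correlated pair with independent choices. The result has a permutation-invariant law, and its overlap tends to $m^2+a\rho$ in probability. By the previous step,
$$\mathrm{Stab}_\rho G=\langle F_{\mathbf n},F_{\mathbf n'}\rangle+o(1).$$

Next consider
$$\xi(x)=\frac{\sum_{j\le K}x_j-\frac KN\sum_{j\le N}x_j}{\sqrt{aK(1-p)}} .$$
It has mean zero, variance tending to one, and coefficients $O(K^{-1/2})$. Given $\sum x_j$, the switched set is uniform, and its expected size is $O(\sqrt N)$. Hence $\mathbb E(\xi(\Pi x)-\xi(x))^2=O(N^{-1/2})$, and (3) gives $(\mathbb E\,G\xi)^2\to a\kappa$.

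*Influential inputs.* We use a standard energy increment argument (compare [14]). For a set $J$ of coordinates, let $G_J$ be the random restriction of $G$ obtained by revealing $x_J$. The quantity
$$\mathbb E\,\mathrm{Stab}_{1/2}G_J=\sum_A2^{-|A\setminus J|}\hat G(A)^2$$
increases with $J$ and is at most one.

Suppose that $G_J$ fails to be $d$-regular with probability above $1/d$. For each failing value of $x_J$, add one offending coordinate to $J$. This adds at most $2^{|J|}$ coordinates and raises the quantity by at least $2^{-d}/d^2$. Starting from the empty set, the process therefore stops with $|J|$ bounded in terms of $d$.

Let $d\to\infty$ so slowly that $|J|=o(\sqrt K)$. Pass to a subsequence on which $X_N=\mathbb E[G\mid x_J]$ converges in law to some $X$. For $\rho\in[0,1)$, separate the sets $A\subseteq J$ from the others and apply Majority is Stablest:
$$\mathrm{Stab}_\rho G-(\mathbb EG)^2\le\rho\operatorname{Var}X_N+\mathbb E\big[\mathrm{Stab}_\rho G_J-X_N^2\big]\le a\Psi(\rho)+o(1).$$
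The left side is a power series in $\rho$ with nonnegative coefficients. This also gives the claim for negative $\rho$.

Finally, deleting the coordinates in $J$ changes $\xi$ by $o(1)$. The remainder is independent of $x_J$ and converges to a standard normal variable in the $L^1$ Wasserstein distance. A $[0,1]$-valued variable with mean $u$ has covariance at most $I(u)$ with a standard normal variable, the extreme case being a threshold. Thus $|\mathbb E\,G\xi|\le\mathbb E\,I(X_N)+o(1)$, which gives $a\kappa\le(\mathbb EI(X))^2$. ∎

### 2.6 A comparison principle for the autocorrelation

Assume $\mathbb E\,I(X)>0$, and put $g(D)=1-\Psi(1-D)$. By (5),
$$v^2:=2\int_0^1\big(g(D)-D\big)\,dD=\frac{\mathbb E[I(X)^2\gamma(X)^2]}a>0. \tag{8}$$
Let $D_*$ solve $D_*'=\big(2\int_{D_*}^1(g(u)-u)\,du\big)^{1/2}$ with $D_*(0)=0$. It increases within $[0,1)$, has $D_*'(0)=v$, and satisfies $D_*-D_*''=g(D_*)$. This is the usual stationary equation of dynamic mean-field theory [10, 15]. Integration by parts gives
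$$D_*(x)+D_*'(x)=\int_0^\infty e^{-y}g\big(D_*(x+y)\big)\,dy. \tag{9}$$
The right side lies in $[v,1]$, so $v(1-e^{-x})\le D_*(x)\le1-e^{-x}$.

**Lemma 5.** *Let $\beta\in(0,1]$. Let $D$ be continuous with values in $[0,1]$, and suppose that for $T_0\le s<t\le T$*
$$D(s,t)\ge\int_s^te^{-(t-u)}\Big[\beta e^{-(s-T_0)}+\int_0^{s-T_0}e^{-y}g\big(D(s-y,u)\big)\,dy\Big]du. \tag{10}$$

*(a) If $\beta=1$ and $T<\infty$, then $D(s,t)\ge D_*(t-s)$.*

*(b) If $T=\infty$, then $D(s,t)\ge(1-o(1))D_*(t-s)$ as $s\to\infty$, uniformly in $t$.*

*(c) If $T=\infty$ and (10) holds with equality, then $D(s,t)\le(1+o(1))D_*(t-s)$ as $s\to\infty$, uniformly in $t$ and in the solution.*

*Proof.* We first find $\eta<1$ such that
$$g(\theta D)\ge\theta^\eta g(D),\qquad0\le\theta\le1. \tag{11}$$
Let $\kappa'=\mathbb E[I(X)^2]/a>0$. The derivative of $\Psi-\kappa'\arcsin$ is nonnegative and increasing. Hence $g=\kappa'\alpha+g_1$, where $\alpha=\arccos(1-D)$ and $g_1$ is concave with $g_1(0)=0$. We have $Dg_1'\le g_1$ and $D\alpha'=\tan(\alpha/2)\le2\alpha/\pi$. Also $g\le C\alpha$, because $\Psi'\le C(1-\rho^2)^{-1/2}$. Therefore $Dg'\le\eta g$ for some $\eta<1$, which implies (11).

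Let $\theta(s)=\min\{1,\inf_tD(s,t)/D_*(t-s)\}$. The first term of (10) gives $\theta(s)\ge\beta e^{-(s-T_0)}$.

(a) Let $\theta_0=\inf\theta>0$. Since $g\le1$, the first term of (10) dominates the part $y>s-T_0$ of the integral in (9). Thus (9)–(11) give $\theta_0\ge\theta_0^\eta$, and $\theta_0=1$.

(b) Choose $L$ with $c_L=1-e^{-L}/v>0$. For $s\ge T_0+L$, keeping only $y\le L$ in (10) gives
$$\theta(s)\ge c_L\inf_{[s-L,s]}\theta^\eta .$$
Taking infima over bounded intervals shows that $\theta\ge\min\{\beta e^{-L},c_L^{1/(1-\eta)}\}$ everywhere. It follows that $\liminf\theta\ge c_L^{1/(1-\eta)}$. Let $L\to\infty$.

(c) Let $\Theta(s)$ be the supremum of $\max\{1,D(s,t)/D_*(t-s)\}$ over $t$ and over all solutions. Then $\Theta\le1/v$. For $s\ge T_0+L$, the same splitting gives $\Theta(s)\le e^{-L}/v+\sup_{[s-L,s]}\Theta^\eta$. Let $s\to\infty$ and then $L\to\infty$. ∎

## 3 Results

### 3.1 A lower bound for all gain functions

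With $\gamma$ from (4), define
$$V^*(m)=\gamma(m)\,\frac{m(1-m)}N\sqrt{\frac{1-p}K}.$$

**Theorem 1.** *Consider the networks of Section 2.1 with any sequence of memoryless gain functions, and let $\varepsilon>0$.*

*(a) For every $T>0$, with high probability $V_{0,T}\ge(1-\varepsilon)V^*(\bar m)$.*

*(b) For fixed $T_0$, it is impossible that $V_{T_0,T}\le(1-\varepsilon)V^*(\bar m)$ holds with high probability for arbitrarily large values of $T$.*

Part (b) shows that the bound is not caused by an initial transient. The proof bounds the variance by the ratio of the flip rate to the coupling, and then shows that strong coupling forces a proportionally high flip rate.

*Proof.* If (a) fails, there is a typical sequence with $V_{T_0,T}\le(1-\varepsilon)V^*(\bar m)$, where $T_0=0$. If (b) fails, a diagonal choice gives one typical sequence on which this holds eventually for each $T$ in an unbounded set.

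The function $z_t$ is bounded away from $0$ and $1$ on bounded intervals. So is $m(t)=\langle Z_t,1\rangle$. On each of the windows we thus have
$$\int_{T_0}^T(S-\bar S)^2dt=O(N/\sqrt K), \tag{12}$$
and $m(t)$ tends there to a constant $m\in(0,1)$.

Put $S^*=\lfloor\bar S\rfloor$ and $w=w(S^*)$, and assume $(1-p)w^2/K\to\kappa$. By (12) and Lemma 2, $\kappa$ does not depend on the window. Along a subsequence, $|S(t)-S^*|\le\Lambda$ holds eventually for almost every $t$. At these times $\Phi(S(t))=\Phi(S^*)+o(1)$. Since $\langle z_t,1\rangle\to m$ throughout the window, it follows that $\Phi(S^*)\to m$.

*Step 1: flips produce variance.* We claim that
$$\int_{T_0}^T\varphi\,dt\le2|w|\int_{T_0}^T(S-\bar S)^2dt+o(N). \tag{13}$$
Let $\psi(S)=\lambda^2\big(1-\cos\frac{S-S_0}\lambda\big)$, where $S_0$ minimizes $\int\psi(S(t))\,dt$. Then
$$\int\psi'\,dt=0,\qquad\int\psi'^2\,dt\le2\int\psi\,dt\le\int(S-\bar S)^2dt .$$
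The function $\psi$ is a linear combination of $1$ and $e^{\pm\mathrm iS/\lambda}$. We may therefore apply Dynkin's formula and (T3), although $S_0$ depends on the path.

Write the drift in (1) as $B(S)+N\langle F,U-1\rangle$, with $B(S)=N\Phi(S)-S$. The following terms of the formula are $o(N)$:

- the boundary terms, which are $O(\lambda^2)$;
- the martingale and the term containing $U-1$, which are $O(\lambda N^{1/2}K^{1/16})$;
- the Taylor remainder, which is $O(N/\lambda)$;
- the error from replacing $\psi''=1-\psi/\lambda^2$ by $1$, which is $O(NK^{-1/4})$ by (12).

Using $\int\psi'\,dt=0$, we are left with
$$\tfrac12\int\varphi\,dt=-\int\psi'(S)\big(B(S)-B(S^*)\big)\,dt+o(N).$$
Lemma 2 gives $|B(S)-B(S^*)|\le C\sqrt K\,|S-S^*|$ for all $S$, the case $|S-S^*|\ge\delta N$ being trivial. By (12), times with $|S-S^*|>\Lambda$ contribute $O(N\lambda/\Lambda)=o(N)$. At all other times the factor $C\sqrt K$ improves to $|w|+o(\sqrt K)$. The Cauchy–Schwarz inequality now gives (13).

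*Step 2: feedback produces flips.* Write $\lim Q(s,t)=m^2+a\rho(s,t)$. By Lemma 1, for $T_0\le s<t$,
$$a\rho(s,t)=ae^{-(t-s)}+\lim\int_s^te^{-(t-u)}\big(\langle F_u,z_s\rangle-m^2\big)\,du, \tag{14}$$
where
$$z_s=e^{-(s-T_0)}z_{T_0}+\int_0^{s-T_0}e^{-y}F_{s-y}\,dy .$$
For almost every $u$ we have $\langle F_u,z_s\rangle\ge\max\{0,2m-1\}-o(1)$. So (14) shows that cells $11$ and $00$ of the pair $\mathbf n(s),\mathbf n(t)$ have order $N$. The other two cells also have order $N$ unless $\rho=1$. In that case the bound of Lemma 4 is just the Cauchy–Schwarz inequality. The bound therefore applies to almost every pair of times.

The function $z_{T_0}$ has mean tending to $m$ and is bounded away from $0$ and $1$. Its variance is hence at most $(1-\beta)^2a+o(1)$ for some $\beta>0$. This gives
$$|\langle F_u,z_{T_0}\rangle-m^2|\le(1-\beta)a+o(1).$$
If $T_0=0$, then $z_0$ is constant and we may take $\beta=1$. By (14) and Fatou's lemma, $D=1-|\rho|$ satisfies (10).

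*Step 3: conclusion.* The number of flips in $[s,t]$ is at least the Hamming distance between $\mathbf n(s)$ and $\mathbf n(t)$. It is thus at least $2aN\,D(s,t)-o(N)$.

If $\kappa=0$, then (12) and (13) allow only $o(N)$ flips, whereas (10) gives $D(T_0,T)>0$. So $\kappa>0$. Now (6), (8) and Lemma 4 give
$$v\ge\gamma(m)\sqrt\kappa. \tag{15}$$

Divide the window into intervals of length $x$, apply Lemma 5 on each, and let $x\to0$ after $N\to\infty$. Since $D_*'(0)=v$, in case (a) we obtain
$$\int\varphi\,dt\ge2avN(T-T_0)-o(N).$$
In case (b) the same holds with an extra factor $1-\varepsilon/2$ once $T$ is large. Insert this, (15) and $|w|\sim\sqrt{\kappa K/(1-p)}$ into (13). The result is $V_{T_0,T}\ge(1-\varepsilon/2-o(1))V^*(m)$, a contradiction. ∎

### 3.2 The hard threshold attains the bound

**Theorem 2.** *Fix $m\in(0,1)$ and let $f(x)=\mathbf 1\{\sum_jx_j\le Km\}$. Start the network at its mean-field fixed point, the least integer $S^*$ with $N\Phi(S^*)\le S^*$. For every $\varepsilon>0$ and all sufficiently large $T$, with high probability*
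$$|\bar m-m|\le\varepsilon,\qquad|V_{0,T}/V^*(m)-1|\le\varepsilon .$$

*Proof.* The law of large numbers gives $S^*/N\to m$. Lemma 2 gives $B(S^*)=O(\sqrt K)$, so $\Phi(S^*)\to m$. By (3) and the central limit theorem for the multivariate hypergeometric law,
$$w\sim-I(m)\sqrt{\frac K{a(1-p)}},\qquad\langle F_{\mathbf n},F_{\mathbf n'}\rangle-m^2\to C_\rho(m). \tag{16}$$
The second limit holds for the pairs in Lemma 4, and also for $\rho=1$. We may thus take $X\equiv m$, and (15) becomes an equality.

Let $x=S-S^*$. Stop the process when $|x|>\Lambda$ or $\|U-1\|>N^{-1/2}K^{1/16}$. Until then the drift of $x$ is
$$-(1+o(1))|w|x+O(N^{1/2}K^{1/16}).$$
The drift of $x^4$ is therefore at most
$$-c\sqrt K\,x^4+CN^{1/2}K^{1/16}|x|^3+CN(x^2+1)\le CN^2K^{-1/2}=o(\Lambda^4).$$
By Markov's inequality and Lemma 1, with high probability the process is not stopped before $T$.

Now apply Dynkin's formula to $x^2$. The boundary term is $o(N)$, and the stopped martingale has variance $O(\Lambda^2N)=o(N^2)$. Using $|x|N^{1/2}K^{1/16}\le K^{1/4}x^2+NK^{-1/8}$, we find with high probability
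$$(2+o(1))\,|w|\int_0^Tx^2dt=\int_0^T\varphi\,dt+o(N). \tag{17}$$

Consider a typical sequence on which $|x|\le\Lambda$ and (17) hold eventually for every $T$. By (14) and (16),
$$\rho(s,t)=e^{-(t-s)}+\int_s^te^{-(t-u)}\int_0^se^{-y}\,\Psi\big(\rho(s-y,u)\big)\,dy\,du,$$
where $\Psi(\rho)=C_\rho(m)/a$. For $\rho<0$ we have $\Psi(\rho)\ge-\Psi(|\rho|)\ge\rho$. The double integral has total weight less than one, so $\rho$ cannot have a negative minimum on a bounded triangle. Hence $\rho\ge0$, and $D=1-\rho$ satisfies (10) with equality and $\beta=1$.

By (2) and (16),
$$\frac{\varphi_t}{2aN}\to e^{-t}+\int_0^te^{-y}g\big(D(t-y,t)\big)\,dy .$$
By Lemma 5(c), (9) and (11), the right side is at most $v+o(1)$ as $t\to\infty$, uniformly over the possible limits $D$. For large $T$, (17) then gives
$$V_{0,T}\le\Big(1+\frac\varepsilon2\Big)\frac{av}{N|w|}\le(1+\varepsilon)V^*(m).$$
The lower bound is Theorem 1(a). ∎

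At $m=\frac12$ the optimal constant is $\sqrt{2-\pi/2}\approx0.655$. For comparison, the linear formula $a/(N(1-w))$ of [4], evaluated with (16), gives $\sqrt{\pi/2}\approx1.253$. That formula corresponds to the flip rate $2a$ of independent neurons, whereas the rate in the network is $2av$. The optimum thus lies below the linear prediction, and the neuron used in [4] already reaches it.

### 3.3 Adaptation changes the exponent

We keep the wiring and the update times, and assume $p\in(0,1)$. Fix $m\in(0,1)$ and start with $S(0)=\lfloor mN\rfloor$. Put
$$\ell=\log N,\qquad W=\sqrt K/\ell^2,\qquad L=\lceil\log_2W\rceil .$$
Each neuron keeps $L$ running averages of its own summed input $k(t)$,
$$\dot u_l=4^l(k-u_l),\qquad u_l(0)=k(0),\qquad l=1,\dots,L.$$
At an update it becomes active with probability
$$F=\Big[m(0)-\frac WK\,h\Big]_0^1,\qquad h=k-Km(0)+\sum_{l=1}^L2^l(k-u_l), \tag{18}$$
where the bracket denotes clipping to $[0,1]$.

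The sum approximates a derivative of order $\frac12$. Fractional differentiation and temporal whitening by adaptation have been observed in cortical neurons [16, 17], and derivative feedback has been proposed as a means of stabilizing activity [18].

**Theorem 3.** *For the network (18) with $p\in(0,1)$ and any $T>0$, there are constants $c,C>0$ such that with high probability*
$$\sup_{t\le T}|S(t)-S(0)|\le C\log^3N,\qquad \frac c{N^2}\le V_{0,T}\le\frac{C\log^6N}{N^2}.$$
*Moreover, with high probability every update up to time $T$ has activation probability $m+o(1)$. The lower bound $c/N^2$ holds for any neuron model that produces at least $\delta N$ flips in $[0,T]$, with $c$ depending on $\delta$ and $T$.*

We use Bernstein's inequality. A martingale with jumps at most $J$ and predictable variation at most $\sigma^2$ exceeds $u$ in absolute value with probability at most $2\exp(-u^2/(2\sigma^2+2Ju))$ [19]. The same bound holds for centred sums sampled without replacement, with $\sigma^2$ the variance under sampling with replacement [13].

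*Proof. The linear response.* Let $\chi(t)=\sum_l2^le^{-4^lt}$. This kernel is decreasing and at most $C\min\{W,t^{-1/2}\}$. The field in (18) is $h=\sum_{j\in r}y_j$, where
$$y_j(t)=n_j(t)-m(0)+\int_0^t\chi(t-s)\,dn_j(s).$$
Put $x=S-S(0)$ and $Y=\sum_jy_j=x+\int_0^t\chi(t-s)\,dx(s)$. Equation (1) reads
$$dx=(-x-WY+E)\,dt+dM,\qquad E=N\langle F,U\rangle-S(0)+WY .$$
Its solution is
$$x(t)=\int_0^t\Gamma(t-s)\,(E\,ds+dM), \tag{19}$$
where $\Gamma$ has Laplace transform $1/H$ with
$$H(s)=s+1+W+W\sum_l\frac{2^ls}{s+4^l}.$$

The $L$ poles of $H$ divide the real line into $L+1$ intervals. On each of them $H$ increases from $-\infty$ to $\infty$, and $H(0)>0$. So $1/H$ has $L+1$ negative poles with positive residues. Hence $\Gamma$ is positive and decreasing, with $\Gamma(0)=1$. This implies $t\,\Gamma(t)\le e/H(1/t)$.

For $1\le s\le W^2$, the term with $4^{l-1}\le s\le4^l$ gives $H(s)\ge W\sqrt s/5$. Therefore $\Gamma(t)\le C/(W\sqrt t)$ on $[W^{-2},1]$, and
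$$\int_0^T\Gamma^2dt\le\frac{C\ell}{W^2}\le\frac{C\ell^5}N. \tag{20}$$

*A good event.* With high probability the following hold on $[0,T]$.

1. At all grid times $t\in\mathbb Z/N$, we have $|\int_0^t\Gamma(t-s)\,dM|\le C\ell^3$.
2. Each grid interval contains at most $\ell$ updates.
3. Each interval of length $u\ge4^{-L}$ contains at most $6Nu$ updates.
4. $N\|U_t-1\|\le\sqrt{N\ell}$.

The first follows from (20), Bernstein's inequality and a union bound. The second and third are Poisson tail bounds, since $N4^{-L}$ has order $\ell^4$. The fourth follows from Lemma 1.

The flips of a neuron alternate in sign and $\chi$ decreases. Thus $|y_j(t)|\le1+\chi(t-t_j)$, where $t_j$ is the time of its last flip. If it has not flipped, $|y_j|\le1$. Summing over dyadic ranges of $t-t_j$ and using property 3, we obtain
$$\max_j|y_j|\le CW,\qquad\frac1N\sum_jy_j^2\le C\ell .$$

*Clipping is negligible.* Suppose that $|x|\le\ell^{7/2}$ up to time $t$. Integration by parts gives $|Y|\le CW\ell^{7/2}$. For a uniform list $r$, the variable $Wh/K$ therefore has mean $WY/N=O(\ell^{-1/2})$. Its summands are $O(\ell^{-4})$, and its variance under sampling with replacement is $O(\ell^{-3})$.

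By Bernstein's inequality, $|Wh/K|\le C\ell^{-1/2}$ outside a set $\mathcal B_t$ of lists of measure at most $2e^{-c\ell^2}$. Clipping thus changes $N\langle F,1\rangle$ by $o(1)$. With property 4 this gives $|E|\le2\sqrt{N\ell}$ up to time $t$.

If $t$ is a grid time, then (19), (20), the Cauchy–Schwarz inequality and property 1 yield $|x(t)|\le C\ell^3$. By property 2, the assumption $|x|\le\ell^{7/2}$ persists to the next grid time. Induction proves the bound on $S$ and the upper bound on $V_{0,T}$.

*The neurons keep switching.* Updates with $r_i\in\mathcal B_t$ occur at conditional rate
$$N\langle\mathbf 1_{\mathcal B_t},U_t\rangle\le N\|\mathbf 1_{\mathcal B_t}\|\,\|U_t\| .$$
This is $o(1)$ as long as the preceding bounds hold, so with high probability there is no such update. All activation probabilities are then $m+o(1)$, and there are $(2m(1-m)+o(1))NT$ flips.

*The lower bound.* Suppose that there are at least $\delta N$ flips. For small $c>0$, with high probability fewer than $\delta N/4$ gaps between successive updates are shorter than $c/N$. At least $\delta N/2-2$ flips then lie between two longer gaps. A flip changes $S$ by one, so $|S-\bar S|\ge\frac12$ on one of these two gaps. Each gap is counted at most twice, and $\int(S-\bar S)^2dt$ is therefore bounded below by a positive constant. ∎

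## 4 Discussion

For one homogeneous random population, the $N^{-3/2}$ law of Helias et al. cannot be improved by changing the gain function, either in the exponent or in the constant. Unequal weights, synapses of both signs, dendritic nonlinearities and intrinsic noise are all covered by Theorem 1. The reason is inequality (15). A gain function that responds strongly to the population mean also responds to the neuron's own sampling error, and the resulting flips drive the population.

Both randomness of the wiring and absence of memory are needed. Theorem 3 shows this for memory. For the wiring, take disjoint all-to-all groups of $K+1$ neurons with gain $1/(1+e^{k-Km})$. The activity $S$ of a group has stationary law proportional to $\binom{K+1}Se^{-(S-Km-1/2)^2/2}$, whose variance is bounded. The groups are independent, so the population variance is $O(1/(NK))$. Theorem 3 reaches this order, up to logarithms, on dense random wiring.

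The results have limits. We take $N\to\infty$ before $T\to\infty$ and make no claim about the stationary law of a finite random network, which may have absorbing states. Theorem 1 does not cover several populations, gain functions that differ between neurons, or self-connections. The adapting network uses transmission without delay and time constants that shrink with $K$. It shows what the wiring permits and is not meant as a model of a cortical cell. We have not optimized its logarithmic factor, and we do not know whether such a factor is necessary.
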